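\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\W}{\mathbf W}
\newcommand{\Um}{\mathbf U}
\newcommand{\A}{\mathbf A}
\newcommand{\av}{\mathbf a}
\newcommand{\bv}{\mathbf b}
\newcommand{\gv}{\mathbf g}
\newcommand{\hv}{\mathbf h}
\newcommand{\vv}{\mathbf v}
\newcommand{\xv}{\mathbf x}
\newcommand{\zv}{\mathbf z}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\Oh}{\mathcal O}
\newcommand{\ex}{\mathbb E}

\title{FastRNN Convergence: A Short Proof from a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Kusupati et al.\ for FastRNN. The theorem says that, with a residual weight $\alpha=O(1/T)$, stochastic gradient descent brings the expected squared gradient below $\epsilon$ in $O(1/\epsilon^2)$ iterations, whatever the sequence length $T$. The original proof compares long products of Jacobians, while later smoothness proofs for related networks solve a separate recursion for each order of derivative. Here one induction suffices: if the parameters move slowly enough along a line, then the first two derivatives of the hidden state at time $t$ have a combined size of at most $\alpha t$. The proof uses only elementary calculus and gives explicit constants. The printed theorem needs small corrections, chiefly $\alpha T$ in place of $T$ in the step size, and counterexamples show that it is false without them.
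\end{abstract}

\section{Introduction}

\textbf{Objective}: This paper gives a short, self-contained proof of the main theorem of Kusupati, Singh, Bhatia, Kumar, Jain and Varma~\citep[Theorem 3.1]{kusupati}, which bounds the number of stochastic gradient descent (SGD) iterations needed to train FastRNN.

\textbf{FastRNN training}: The derivatives of a recurrent neural network (RNN) can grow exponentially with the sequence length $T$. FastRNN counters this by replacing only a fraction $\alpha$ of its hidden state at each step. The analysis of SGD on a smooth loss is standard~\citep{ghadimi}, so the difficulty lies in showing that the gradient and the curvature of the loss are $\Oh(\alpha T)$ when $\alpha$ is at most of order $1/T$.

\textbf{Existing proofs}: The proof in~\citep{kusupati} writes the gradient as a sum of products of Jacobians and compares these products at two parameter values. It passes through five deviation bounds, inverts the factors of the products, and picks up a condition on $\alpha$ that is absent from the theorem in the main text. Work on related networks propagates derivatives forwards instead~\citep{ribeiro,avelin,wong}. There one unrolls a recursion for the first derivative, inserts the result into a recursion for the second derivative or for differences of the first, and unrolls again.

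\textbf{A single invariant}: This paper bounds both derivatives at once. The obstacle to doing so is the quadratic term in the second-order chain rule. However, the speed at which the parameters are moved is free, and at low speed the quadratic term is small. One seminorm $N$, measuring both derivatives, then satisfies $N(\hv_t)\le\alpha t$ by a two-line induction. No product of Jacobians, geometric series or Gr\"onwall inequality is needed.

\textbf{Contributions}: First, this paper proves the convergence bound from this invariant, under the three conditions on $\alpha$ in the main text of~\citep{kusupati} and with an extra factor of $\alpha T$ gained in the leading term. Second, it shows that the printed statement fails in three respects if read literally, and identifies the corrections. The separate generalization bound of~\citep{kusupati} is not considered.

\section{Related Work}

\textbf{Residual connections}: FastRNN~\citep{kusupati} descends from the leaky units of~\citep{jaeger,bengio}. The convergence theorem, and the plan of deriving it from a smoothness bound, are due to~\citep{kusupati}. The author knows of no other proof of that theorem.

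\textbf{Smoothness of RNNs}: Forward propagation of derivatives goes back to real-time recurrent learning~\citep{williams}. Smoothness bounds that are uniform in $T$ were proved for contractive RNNs in~\citep{miller,vural}, but FastRNN need not be contractive. Ribeiro et al.~\citep{ribeiro} used forward propagation for general transition maps with Lipschitz constant $L_f$. Their bounds are $O(T^3)$ for $L_f=1$ and $O(L_f^{3T})$ for $L_f>1$, and do not track a residual weight.

\textbf{Smoothness of residual networks}: The closest arguments concern networks whose residual branches shrink with the depth. Avelin and Nystr\"om~\citep{avelin} studied weight-tied networks and their continuous limit, treating the state and its first and second derivatives in turn. Wong et al.~\citep{wong} bounded second directional derivatives by unrolling a recursion for each pair of layers and inserting first-order bounds. The present proof shares their forward viewpoint and removes the stages and the unrolling. Rescaling a norm so that nonlinear terms become small is itself a classical device, familiar from invariant manifold theory.

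\textbf{Nonconvex SGD}: The randomized algorithm and its descent analysis are those of Ghadimi and Lan~\citep{ghadimi}. The few lines needed are reproduced in Appendix~\ref{app:conv}.

\section{FastRNN and its Convergence}

\textbf{Notation}: The trained parameters are $\theta=(\W,\Um,\vv)$ with $\W\in\mathbb R^{\hat D\times D}$, $\Um\in\mathbb R^{\hat D\times\hat D}$ and $\vv\in\mathbb R^{\hat D}$. The bias $\bv$ is fixed. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector (including $\theta$) and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the coordinatewise product.

\subsection{FastRNN}

Let $0<\alpha\le1$ and $\beta=1-\alpha$. On an input $\xv_1,\dots,\xv_T$ with $\|\xv_t\|\le R_\xv$, FastRNN computes
\begin{equation}\label{eq:fastrnn}
\hv_0=\mathbf 0,\qquad \zv_t=\W\xv_t+\Um\hv_{t-1}+\bv,\qquad \hv_t=\beta\hv_{t-1}+\alpha\sigma(\zv_t),\qquad f=\vv^\top\hv_T .
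\end{equation}
A label $y\in\{-1,1\}$ incurs the loss $\ell=\log(1+e^{-yf})$, and $L(\theta)$ is the average of $\ell$ over $n$ training points. The non-linearity acts coordinatewise and satisfies $|\sigma|,|\sigma'|,|\sigma''|\le S$ for some $S\ge1$. One may take $S=1$ for $\tanh$ and the sigmoid. The end of Appendix~\ref{app:conv} extends the proof to every $\sigma$ with a bounded Lipschitz derivative, and to other initial states.

Randomized SGD with a constant step size $\gamma$ sets $\theta_{k+1}=\theta_k-\gamma\gv_k$ for $0\le k<M$. Here $\gv_k$ is the gradient at $\theta_k$ of the loss on a fresh, uniformly sampled training point or mini-batch. The output $\widehat\theta$ is drawn uniformly from $\theta_0,\dots,\theta_{M-1}$.

\subsection{Analysis}

As in~\citep{kusupati}, the parameters are assumed to stay within given radii during training:
\begin{equation}\label{eq:radii}
\|\W\|_F\le R_\W,\qquad \|\Um\|_F\le R_\Um,\qquad \|\vv\|\le R_\vv .
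\end{equation}
Let $\D\le S$ be the supremum of $\|\operatorname{diag}\sigma'(\zv_t)\|$ over time steps, training points and parameters. The parameters may range over~\eqref{eq:radii} or over any larger set. Also as in~\citep{kusupati}, $\Oh$ hides polynomial dependence on the radii and dimensions. In the theorem below it hides only a polynomial in $R_\xv$, $R_\vv$, $\hat D$ and $S$.

\begin{theorem}[Convergence Bound]\label{thm:conv}
Suppose that the iterates $\theta_0,\dots,\theta_M$ of randomized SGD satisfy~\eqref{eq:radii} and
\begin{equation}\label{eq:alpha}
\alpha\le\min\left(\frac1{4T\,\bigl|\D\|\Um\|-1\bigr|},\ \frac1{4TR_\Um},\ \frac1{T\,\bigl|\|\Um\|-1\bigr|}\right).
\end{equation}
Let the step size be $\gamma=\min\bigl\{\frac1\Lambda,\frac{\bar D}{\alpha T\sqrt M}\bigr\}$, where $\bar D>0$ is arbitrary and $\Lambda=\Oh(\alpha T)$ is given by~\eqref{eq:constants}. Then
\begin{equation}\label{eq:main}
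\ex\|\nabla L(\widehat\theta)\|^2\le\frac{\Oh(\alpha T)L(\theta_0)}M+\left(\bar D+\frac{R_\vv}{\bar D}\right)\frac{\Oh\bigl((\alpha T)^2\bigr)}{\sqrt M}.
\end{equation}
For $0<\epsilon\le1$, the right side is at most $\epsilon$ once $M\ge \Oh(\alpha T/\epsilon^2)\cdot\bigl(L(\theta_0)+(\bar D+R_\vv/\bar D)^2\bigr)$.
\end{theorem}

The bound is uniform in $T$, since the last two conditions in~\eqref{eq:alpha} give
\begin{equation}\label{eq:tau}
\alpha T\le\alpha T\|\Um\|+\alpha T\bigl|\|\Um\|-1\bigr|\le\tfrac54 .
\end{equation}
For comparison, the bound printed in~\citep{kusupati} is
\begin{equation}\label{eq:printed}
\ex\|\nabla L(\widehat\theta)\|^2\le\frac{\Oh(\alpha T)L(\theta_0)}M+\left(\bar D+\frac{4R_\W R_\Um R_\vv}{\bar D}\right)\frac{\Oh(\alpha T)}{\sqrt M}.
\end{equation}
By~\eqref{eq:tau}, this follows from~\eqref{eq:main} whenever $4R_\W R_\Um\ge\alpha T$, and in particular whenever $R_\W R_\Um\ge1/3$.

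Theorem~\ref{thm:conv} departs from a literal reading of~\citep{kusupati} in three ways. (a) The step size is printed there with $\bar D/(T\sqrt M)$. This appears to be a misprint, since the rule it comes from~\citep[Corollary 2.2]{ghadimi} divides by the noise level, which is $\Oh(\alpha T)$. Theorem~\ref{thm:conv} does cover the printed step size, with $\alpha\bar D$ substituted for $\bar D$ in~\eqref{eq:main}. (b) For very small $R_\W R_\Um>0$, one obtains~\eqref{eq:printed} with a factor $1/(R_\W R_\Um)$ in the hidden constant. (c) The architecture in~\citep{kusupati} allows ReLU, but the proof there needs a Lipschitz derivative, as does the proof here. In each case the literal reading is false.

\begin{proposition}[Need for the Corrections]\label{prop:false}
With a hidden constant that is polynomial in the radii and dimensions, the bound~\eqref{eq:printed} can fail under~\eqref{eq:radii} and~\eqref{eq:alpha} in each of these settings:
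\emph{(a)} the sigmoid, unit radii and the printed step size;
\emph{(b)} the sigmoid, the corrected step size and $R_\W\to0$;
\emph{(c)} ReLU, unit radii and either step size.
\end{proposition}

Theorem~\ref{thm:conv} is proved in Appendix~\ref{app:conv}. Proposition~\ref{prop:false} plays no part in that proof and is established in Appendix~\ref{app:false}.

\section{Conclusions}

This paper derived the FastRNN convergence bound from one invariant. When the parameters move slowly, each time step adds at most $\alpha$ to the combined size of the first two derivatives of the hidden state. The gradient and curvature of the loss are therefore $\Oh(\alpha T)$, and the usual descent argument gives an iteration count that is independent of the sequence length.

\appendix

\section{Convergence Analysis}\label{app:conv}

Let $\K$ be the set of parameters that satisfy~\eqref{eq:radii} and $\beta+\alpha\D\|\Um\|\le1+\frac1{4T}$. It is convex, and it contains the iterates by the first condition in~\eqref{eq:alpha}. Each step of~\eqref{eq:fastrnn} adds at most $\alpha S\sqrt{\hat D}$ to the norm of the hidden state, so $\|\hv_t\|\le H:=\alpha TS\sqrt{\hat D}$.

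Fix a training point, a parameter $\theta\in\K$, and any direction $\delta$ of length
\[
\rho:=\frac1{4S(R_\xv+H+2\alpha T)} .
\]
Dots denote derivatives at $s=0$ along the line $\theta+s\delta$. For a quantity $\av$ that depends on the parameters, define the seminorm
\[
N(\av):=\|\dot\av\|+\|\ddot\av\|/S .
\]
For $\A\in\{\W,\Um,\vv^\top\}$ we have $\|\dot\A\|\le\rho$, and the two derivatives of $\A\av$ are $\A\dot\av+\dot\A\av$ and $\A\ddot\av+2\dot\A\dot\av$. Those of $\sigma(\zv_t)$ are $\sigma'(\zv_t)\odot\dot\zv_t$ and $\sigma'(\zv_t)\odot\ddot\zv_t+\sigma''(\zv_t)\odot\dot\zv_t\odot\dot\zv_t$. Hence
\begin{align}
N(\A\av)&\le\|\A\|\,N(\av)+\rho\bigl(\|\av\|+2N(\av)\bigr),\label{eq:product}\\
N(\sigma(\zv_t))&\le\D\,N(\zv_t)+N(\zv_t)^2.\label{eq:chain}
\end{align}

\textbf{Invariant for $\hv_t$}: We show by induction that
\[
N(\hv_t)\le\alpha t\qquad(0\le t\le T).
\]
This is clear for $t=0$. If it holds for $t-1$, then $N(\hv_{t-1})\le\alpha T$, and
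\begin{align*}
N(\zv_t)&\stackrel{\zeta_1}{\le}\|\Um\|\,N(\hv_{t-1})+\frac1{4S}\stackrel{\zeta_2}{\le}\frac12,\\
N(\hv_t)&\stackrel{\zeta_3}{\le}\bigl(\beta+\alpha\D\|\Um\|\bigr)N(\hv_{t-1})+\frac\alpha4+\frac\alpha4\stackrel{\zeta_4}{\le}N(\hv_{t-1})+\frac{3\alpha}4\le\alpha t .
\end{align*}
Here $\zeta_1$ applies~\eqref{eq:product} to $\W\xv_t$ and $\Um\hv_{t-1}$ and uses the choice of $\rho$, while $\zeta_2$ uses $\alpha TR_\Um\le\frac14$. Step $\zeta_3$ inserts $\zeta_1$ into the linear term of~\eqref{eq:chain} and $\zeta_2$ into the quadratic term, and uses $\D\le S$. Step $\zeta_4$ holds because $\theta\in\K$ and $N(\hv_{t-1})/(4T)\le\alpha/4$.

\textbf{Derivative bounds for $L$}: Set
\begin{equation}\label{eq:constants}
G:=\frac{\alpha TR_\vv}\rho+H+2\alpha T,\qquad \Lambda:=\frac{SG}\rho+G^2 .
\end{equation}
By~\eqref{eq:tau} we have $1/\rho=\Oh(1)$, and both $G$ and $\Lambda$ are $\Oh(\alpha T)$. Applying~\eqref{eq:product} to $f=\vv^\top\hv_T$ gives $N(f)\le\rho G$. The first two derivatives of $\ell$ with respect to $f$ are at most $1$ in absolute value, so
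\[
|\dot\ell|\le|\dot f|\le\rho G,\qquad |\ddot\ell|\le|\ddot f|+\dot f^{\,2}\le\rho^2\Lambda .
\]
The direction $\delta$ was any vector of length $\rho$. Thus, everywhere on $\K$, the loss of each training point has a gradient of norm at most $G$ and a second derivative of at most $\Lambda$ in every unit direction. Averages of these losses, including $L$, inherit both bounds.

\textbf{Descent bound for SGD}: The segment from $\theta_k$ to $\theta_{k+1}$ lies in $\K$ and $\|\gv_k\|\le G$, so Taylor's theorem gives
\[
L(\theta_{k+1})\le L(\theta_k)-\gamma\langle\nabla L(\theta_k),\gv_k\rangle+\tfrac12\gamma^2\Lambda G^2 .
\]
On $\K$ we have $L\ge0$, and $|L-\log2|\le R_\vv H$ because $|f|\le R_\vv H$. The total decrease $L(\theta_0)-L(\theta_M)$ is therefore at most $\Delta:=\min\{L(\theta_0),2R_\vv H\}$. Following~\citep{ghadimi}, take expectations using $\ex[\gv_k\mid\theta_k]=\nabla L(\theta_k)$, sum over $k<M$, and divide by $\gamma M$:
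\[
\ex\|\nabla L(\widehat\theta)\|^2\le\frac\Delta{\gamma M}+\frac{\gamma\Lambda G^2}2
\stackrel{\zeta_5}{\le}\frac{\Lambda L(\theta_0)}M+\left(\frac{\Lambda G^2}{2\alpha T}\,\bar D+2\alpha TH\,\frac{R_\vv}{\bar D}\right)\frac1{\sqrt M},
\]
where $\zeta_5$ uses $1/\gamma\le\Lambda+\alpha T\sqrt M/\bar D$ and $\gamma\le\bar D/(\alpha T\sqrt M)$. Since $H$, $G$ and $\Lambda$ are $\Oh(\alpha T)$, this is~\eqref{eq:main}. Requiring each of the two terms in~\eqref{eq:main} to be at most $\epsilon/2$, and using~\eqref{eq:tau} and $\epsilon\le1$, gives the iteration count. This proves Theorem~\ref{thm:conv}.\qed

\medskip
\textbf{Other non-linearities and initial states}: If $\sigma'$ is merely $S$-Lipschitz, read $\|\ddot\av\|$ as $\limsup_{s\to0}\|\dot\av(s)-\dot\av(0)\|/|s|$. Inequalities~\eqref{eq:product} and~\eqref{eq:chain} are unchanged, and Taylor's bound still holds because $\nabla L$ is locally Lipschitz.

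Boundedness of $\sigma$ was used only to obtain $H$. Without it, take $\D=\sup|\sigma'|$ and put $C=\|\sigma(\bv)\|+\D R_\W R_\xv$. On $\K$ we have $\|\hv_t\|\le(1+\frac1{4T})\|\hv_{t-1}\|+\alpha C$, so $\|\hv_t\|\le2C\alpha t$ by induction. The proof then applies with $H=2C\alpha T$, and $\Oh$ also hides a polynomial in $C$.

For bounded $\sigma$ and a fixed $\hv_0\ne\mathbf0$, add $\|\hv_0\|$ to $H$. This gives $H,G,\Lambda=\Oh(1)$, and hence the same theorem when $\alpha T$ is of order one. No bound that vanishes with $\alpha T$ is possible in this case, since $\partial L/\partial\vv$ need not vanish as $\alpha\to0$.

\section{Counterexamples to the Literal Statement}\label{app:false}

This section proves Proposition~\ref{prop:false}. Throughout, $D=\hat D=n=1$, $\bv=0$, $R_\Um=R_\vv=1$ and $\alpha=1/(4T)$. Write $\theta=(w,u,v)$. Since $\D\le1$, condition~\eqref{eq:alpha} holds whenever $|u|\le1$. In each example the right side of~\eqref{eq:printed} tends to $0$ as $M\to\infty$, while the left side stays above a positive constant.

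\textbf{Step size and small radii}: Take the sigmoid, $x_t=0$, $y=1$ and $\theta_0=0$. Then $w$ stays at $0$. For $|u|,|v|\le1$ we have $0\le h_t\le\frac14$ and $\sigma(z_t)\ge\frac14$, so
\[
h_T\ge\frac{1-(1-\alpha)^T}4\ge\frac{1-e^{-1/4}}4>\frac1{20},\qquad
\left|\frac{\partial L}{\partial v}\right|=\frac{h_T}{1+e^{vh_T}}>\frac1{80}.
\]
The gradient bound $G$ in~\eqref{eq:constants} is here an absolute constant. If $M\gamma G\le1$, then the iterates stay in the unit ball, and $\ex\|\nabla L(\widehat\theta)\|^2>80^{-2}$.

For (a), use the printed step size with $\bar D=R_\W=1$ and $T=M$, so that $M\gamma\le1/\sqrt M$. For (b), use the corrected step size with $\bar D=R_\W=1/M$, so that $M\gamma\le4/\sqrt M$. In both cases $M\gamma G\le1$ for large $M$, and the right side of~\eqref{eq:printed} is $O(1/\sqrt M)$.

\textbf{ReLU}: For (c), take $T=2$, $(x_1,x_2)=(1,-\beta)$, $y=-1$ and $\bar D=R_\W=1$. Put $c=\alpha\beta$. Either step size satisfies $\gamma c\le1/(2\sqrt M)$. For $|u|\le1$ one finds $h_2=c|w|$, so $L=\log(1+e^{cv|w|})$ does not depend on $u$. Start at $u=0$, $|w|<\frac14$ and $\frac34<v<1$. As long as $w\ne0$, a gradient step is
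\[
(w,v)\mapsto\bigl(w-\eta v\operatorname{sgn}w,\ v-\eta|w|\bigr),\qquad \eta=\frac{\gamma c}{1+e^{-cv|w|}}\le\frac1{2\sqrt M}.
\]
This multiplies $v^2-w^2$ by $1-\eta^2$, an instance of the balancedness property studied in~\citep{du}. Over $M$ steps, $v^2-w^2$ therefore stays above $\frac12(1-\frac1{4M})^M\ge\frac38$, while $v$ decreases and remains positive. Hence $\max(|w|,\frac12)<v<1$ and $|\partial L/\partial w|\ge c/4$ at every iterate.

It remains to avoid $w=0$. On the open set $0<|w|<v<1$ we have $\gamma\|\nabla^2L\|\le\gamma(c+c^2/2)<1$. The gradient step is thus a local diffeomorphism there, and preimages of null sets are null. So almost every starting pair $(w,v)$ in the stated range keeps $w\ne0$ for all $M$ steps. For such a start $\ex\|\nabla L(\widehat\theta)\|^2\ge c^2/16$, whereas the right side of~\eqref{eq:printed} is $O(1/\sqrt M)$.\qed

\end{document}
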